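# The Dimension of the Equilibrium Set in Distributionally Robust Games with Interval Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every finite game has finitely many Nash equilibria. We show that this fails in Loizou's distributionally robust games, where players minimize worst-case CVaR given the support of the payoffs, their mean, and a bound $s$ on their expected $\ell_1$ deviation. Let two players have risk levels $\varepsilon_1,\varepsilon_2\in(0,1)$, and let each payoff range over its own interval of radius $\rho$ about its mean. Let $\delta$ be the largest integer with
$$\delta(\delta+1)\,\rho\,\max_i\min\{\varepsilon_i,1-\varepsilon_i\}<s .$$
For almost every mean, the equilibrium set has dimension at most $\delta$. For $n\times n$ games with independent standard Gaussian means and fixed $s,\rho,\varepsilon_1,\varepsilon_2$, its dimension is exactly $\delta$ with probability tending to one as $n\to\infty$. For any numbers of players and actions, we also find the largest dimension that occurs on an open set of games with interval supports. Finally, on suitable open sets of such two-player games, the equilibrium set has the homotopy types of prescribed nonempty finite complexes at finitely many prescribed risk levels.

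## 1 INTRODUCTION

Nash (1951) proved that every finite game has an equilibrium. Wilson (1971) and Harsanyi (1973) added that, for almost all payoffs, the number of equilibria is finite and odd. This is what makes it reasonable to list the equilibria of a game and follow them as a parameter moves. The conclusion extends to Bayesian games without private information, and to the robust games of Aghassi and Bertsimas (2006) when each payoff ranges over its own interval, because both reduce to games of complete information.

Loizou (2016) introduced a model containing both of these. The players know only an ambiguity set of payoff distributions, and each minimizes the worst-case Conditional Value at Risk (CVaR) of his loss. Loizou described the equilibria by a multilinear system and asked how their number and their payoffs respond to the risk levels. His numerical experiments suggested no general rule.

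In this paper we show that, for interval supports, the number of equilibria is often infinite, and that their *dimension* obeys a rule.

1. In large two-player games with Gaussian means and equal intervals, we determine the dimension exactly as a function of the risk levels (Theorem 4.1). It rises by one whenever an explicit parameter passes a triangular number. When it is positive, the equilibrium payoffs also contain a continuum. Unequal intervals do not remove the phenomenon (Theorem 4.2).
2. For $N$ players with $a_1,\dots,a_N$ actions, the largest dimension occurring on an open set of games is $\sum_i(a_i-1)-\max_i(a_i-1)$ (Theorem 5.1).
3. On open sets of two-player games, the equilibrium set can have the homotopy type of any nonempty finite complex, chosen independently at finitely many risk levels (Theorem 5.2). So oddness fails even for the number of components.

Among related work, Gangwani and Sinha (2026) study the complexity of games with coherent risk measures. Their running example has infinitely many equilibria for one particular choice of payoffs. Crespi, Radi and Rocca (2020) show that robustness can create additional equilibria. Datta (2003) realizes arbitrary real algebraic varieties as sets of totally mixed Nash equilibria, but by the Wilson–Harsanyi theorem her infinite examples are exceptional games.

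The closest mechanism to ours occurs in games with shared constraints, where stable continua are well known (Rosen, 1965; Dorsch, Jongen and Shikhman, 2013). Our games have no shared constraints. Instead, the ambiguity set gives the players' payoff functions kinks in the same places. Our probabilistic argument follows Bárány, Vempala and Vetta (2007) in applying the second moment method to small supports. Here the supports grow with the game and must carry a prescribed pattern of ties.

Section 2 fixes notation and Section 3 evaluates the worst case. Sections 4 and 5 state the results, Section 6 gives an example, and Section 7 concludes. The proofs are in the Appendix.

## 2 NOTATIONS-DEFINITIONS

There are $N\ge2$ players, and player $i$ has $a_i\ge 2$ actions. A *cell* is a pure profile $c\in\mathcal C=\prod_i[a_i]$. A mixed profile $x$ gives cell $c$ the probability $z_c(x)=\prod_i x^i_{c_i}$. We write $|\cdot|$ for Euclidean norm or cardinality, and $\mathbf 1$ for the all-ones vector.

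The uncertain payoffs are $\tilde P=(\tilde P^i_c)$. Given a mean $m$, a polytope $V\ni0$ and $s>0$, the ambiguity set of Loizou (2016) is
$$\mathcal F=\{Q:\ Q[\tilde P\in m+V]=1,\ \ \mathbb E_Q\tilde P=m,\ \ \mathbb E_Q\|\tilde P-m\|_1\le s\}.$$
Player $i$ has a risk level $\varepsilon_i\in(0,1)$ and the payoff
$$u_i(x)=-\sup_{Q\in\mathcal F}\ Q\text{-CVaR}_{\varepsilon_i}\big[-\langle \tilde P^i,z(x)\rangle\big].$$
We use the standard dual formula
$$\mathrm{CVaR}_\varepsilon[L]=\max\{\mathbb E[\chi L]/\varepsilon:\ 0\le\chi\le1,\ \mathbb E\chi=\varepsilon\}.$$

**Definition 2.1.** A profile $x$ is an *equilibrium* if each $x^i$ maximizes $u_i(\cdot,x^{-i})$. It is *strict* if these maximizers are unique. The set of equilibria is $E$, and the set of equilibrium payoff vectors is $u(E)$.

**Definition 2.2.** The game is an *interval game* if $V=\prod_{i,c}[-\rho^{i,-}_c,\rho^{i,+}_c]$ with all $\rho^{i,\pm}_c>0$. Its *data* are $(m,\rho^-,\rho^+,s)$. An *open set of interval games* is an open set of data, so every mean and every endpoint may be perturbed separately.

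Proposition 3.1 shows that $u_i$ is continuous, semialgebraic, and concave in $x^i$. Hence $E$ is semialgebraic, and it is nonempty by Kakutani's theorem. It has dimension zero exactly when it is finite.

We use two consequences of Hardt's triviality theorem (Bochnak, Coste and Roy, 1998), in the manner of Blume and Zame (1994). Let $Z\subset\mathbb R^p\times\mathbb R^q$ be semialgebraic, and project it to $\mathbb R^p$.

- **(F1)** $\dim Z$ is at most the dimension of the image plus the largest dimension of a fibre.
- **(F2)** If $\dim Z\le p+e$, then almost every fibre has dimension at most $e$.

## 3 THE AMBIGUITY SET

The first proposition is an instance of the known correspondence between risk measures and uncertainty sets (Natarajan, Pachamanova and Sim, 2009). For intervals it produces a budgeted set of the kind used by Bertsimas and Sim (2004).

**Proposition 3.1.** *There is a polytope $D_i\subset\mathbb R^{\mathcal C}$, independent of $m$, such that*
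$$u_i(x)=\min_{d\in D_i}\langle m^i-d,z(x)\rangle. \tag{1}$$
*In an interval game one can take $D_i=\{d:\ 0\le d_c\le r^i_c,\ \sum_c d_c\le\Gamma_i\}$, where*
$$r^i_c=\min\Big\{\rho^{i,-}_c,\ \frac{1-\varepsilon_i}{\varepsilon_i}\rho^{i,+}_c\Big\},\qquad \Gamma_i=\frac{s}{2\varepsilon_i}. \tag{2}$$

We call $r^i_c$ a *cap*, $\Gamma_i$ the *budget*, and a minimizer in (1) a *worst case* for player $i$ at $x$.

**Proposition 3.2.** *The strategy $x^i$ is a best response to $x^{-i}$ if and only if, for some worst case $d$ at $x$, every action used by $x^i$ is optimal against $x^{-i}$ under the fixed payoffs $m^i-d$.*

In an interval game, the worst cases spend the budget on the most likely cells. Write $r^i(H)=\sum_{c\in H}r^i_c$. If $r^i(\{z>0\})>\Gamma_i$, there is a unique *threshold* $\tau_i>0$ such that
$$H_i=\{z>\tau_i\},\quad T_i=\{z=\tau_i\}\quad\text{satisfy}\quad r^i(H_i)<\Gamma_i\le r^i(H_i\cup T_i). \tag{3}$$
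The worst cases are then exactly the $d\in D_i$ that equal $r^i$ on $H_i$, vanish outside $H_i\cup T_i$, and sum to $\Gamma_i$. Otherwise every worst case equals $r^i$ on $H_i:=\{z>0\}$, and we put $T_i=\emptyset$.

This explains where continua come from. A tie between two cells at the threshold costs one equation. If the tie is at both players' thresholds, it gives each of them one degree of freedom in choosing a worst case, so one degree of freedom can remain.

## 4 THE DIMENSION OF A TYPICAL GAME

In this section $N=2$. For $\gamma>0$ define
$$\delta(\gamma)=\max\{k\in\mathbb Z_{\ge0}:\ k(k+1)/2<\gamma\}.$$
A game has *Gaussian means* if the entries of $m$ are independent standard normal variables. The players know the realized $m$.

**Theorem 4.1.** *Fix $s,\rho>0$ and $\varepsilon_1,\varepsilon_2\in(0,1)$. Consider two-player interval games with all $\rho^{i,\pm}_c=\rho$, and put*
$$\gamma=\frac{s}{2\rho\,\max_i\min\{\varepsilon_i,1-\varepsilon_i\}}.$$

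*(a) For any numbers of actions and Lebesgue-almost every $m$, $\dim E\le\delta(\gamma)$.*

*(b) For $n\times n$ games with Gaussian means, with probability tending to one as $n\to\infty$,*
$$\dim E=\delta(\gamma)\qquad\text{and}\qquad\dim u(E)=\min\{\delta(\gamma),2\}.$$

Thus $E$ is almost surely finite when $\gamma\le1$, and is infinite with high probability when $\gamma>1$. For example, let $s=\rho$ and give both players the risk level $\varepsilon$. At the levels below one used in Loizou's experiments, the theorem gives:

| $\varepsilon$ | 0.75 | 0.5 | 0.25 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| typical $\dim E$ | 1 | 0 | 1 | 3 | 9 |

By (2), $\gamma=\min_i\Gamma_i/r^i$. So Theorem 4.1 is a special case of the following result.

**Theorem 4.2.** *Fix budgets $\Gamma_i>0$ and numbers $0<r_i^-\le r_i^+$, for $i=1,2$. Consider two-player interval games in which the caps of player $i$ are arbitrary numbers in $[r_i^-,r_i^+]$ that do not depend on $m$.*

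*(a) For almost every $m$, $\dim E\le\delta(\min_i\Gamma_i/r_i^-)$.*

*(b) Let $k=\delta(\min_i\Gamma_i/r_i^+)$. For $n\times n$ games with Gaussian means, with probability tending to one, $\dim E\ge k$ and $\dim u(E)\ge\min\{k,2\}$.*

The order of limits matters. In a fixed interval game, the budgets are slack when all risk levels are close enough to $0$ or $1$, and the game is then an ordinary finite game. Also, part (b) concerns dimension only. It gives no lower bound on the diameter of the continua.

## 5 OPEN SETS OF GAMES

Stable continua can nevertheless be large. Number the players so that $a_1=\max_i a_i$, and put $\Delta=\sum_{i\ge2}(a_i-1)$.

**Theorem 5.1.** *Fix the numbers of players and actions, and risk levels in $(0,1)$.*

*(a) For every polytope $V\ni 0$, every $s>0$ and almost every $m$, $\dim E\le\Delta$.*

*(b) Let $m$ be any mean, and let $Y$ be any compact set of completely mixed profiles of players $2,\dots,N$. There is an open set of interval games, one of which has mean $m$, in which every member of $Y$ extends to a strict equilibrium. In particular, the bound in (a) is sharp.*

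The shape of $E$, and its response to risk aversion, can also be prescribed.

**Theorem 5.2.** *Let $\Sigma_1,\dots,\Sigma_L$ be nonempty finite simplicial complexes, and let $\varepsilon^1,\dots,\varepsilon^L\in(0,1)$ be distinct. For some $n$ there is a nonempty open set of $n\times n$ interval games with the following property. For each $l$, when both players have risk level $\varepsilon^l$, the whole equilibrium set is homotopy equivalent to $\Sigma_l$.*

In particular, the number of components of $E$ can stably run through any finite sequence of positive integers as the players become more risk averse.

## 6 ILLUSTRATIVE EXAMPLE

Take the mean payoffs of Loizou's inspection game and his value $s=4$:

| | Inspect | Not inspect |
|---|---|---|
| Shirk | $(0,-5)$ | $(15,-15)$ |
| Work | $(5,0)$ | $(5,5)$ |

We replace his three-parameter support by separate intervals, of radius 3 in the diagonal cells and 1 in the others. With $\varepsilon_1=\varepsilon_2=1/2$, these radii are the caps and both budgets are 4.

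Consider the strategies $(p,1-p)$ and $(1-p,p)$ with $0<p<1/2$. Cell $(2,1)$ is the most likely, and the diagonal cells tie. The worst cases are
$$d=\begin{pmatrix}\alpha&0\\1&3-\alpha\end{pmatrix},\qquad 0\le\alpha\le3 .$$
The employee is indifferent between his actions when $\alpha=17p-4$, and the employer when $\alpha=13p-3$. By Proposition 3.2, every $p\in[4/17,7/17]$ gives an equilibrium. Its payoffs are
$$(17p^2-6p+4,\ \ -13p^2-p-1).$$
Both values of $\alpha$ depend continuously on the data, so an arc of equilibria survives every small perturbation. The mean game has only the equilibrium $p=1/3$.

## 7 CONCLUSIONS

With interval supports, distributionally robust games lose the generic finiteness of the Bayesian and robust games between which they lie. In large two-player games with Gaussian means and equal intervals, an exact dimension formula replaces it. A numerical method that returns finitely many profiles cannot list the equilibria when that dimension is positive.

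We have not determined the typical dimension for three or more players, for non-Gaussian means, or when $s$ grows with $n$. Our stability statements concern perturbations within interval games, and do not cover tilting the faces of the support.

## APPENDIX

For two players we write $m=(A,B)$ and denote the strategies by $x,y$.

### Proof of Proposition 3.1

Write $\varepsilon=\varepsilon_i$ and $\xi=\tilde P-m$. For $Q\in\mathcal F$ and $\chi$ as in the dual formula, put $d=-\mathbb E[\chi\xi]/\varepsilon$. Then $\mathbb E[(1-\chi)\xi]=\varepsilon d$. Convexity of $V$ and of the norm gives
$$-d\in V,\qquad \frac{\varepsilon}{1-\varepsilon}d\in V,\qquad 2\varepsilon\|d\|_1\le s .$$
Conversely, every such $d$ arises from the law under which $\xi=-d$ with probability $\varepsilon$ and $\xi=\varepsilon d/(1-\varepsilon)$ otherwise. Projecting this polytope to player $i$'s coordinates proves (1).

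For intervals, replacing entries of $d$ by zero preserves feasibility. Since $z\ge0$, we may discard the negative entries and the entries of the other players. This gives (2). ∎

### Proof of Proposition 3.2

The function $\langle m^i-d,z(x)\rangle$ is affine in $x^i$ and in $d$, and both range over polytopes. By the minimax theorem, $x^i$ is a maximin strategy exactly when it is part of a saddle point. ∎

### Proof of Theorem 4.2(a)

For a profile $(x,y)$, let $R,S$ be the supports. Let $I$ be the set of rows meeting $T_1$, let $J$ be the set of columns meeting $T_2$, and let $L$ be the number of distinct values of $x$ on $I$. Partition the profiles into finitely many semialgebraic classes according to $(R,S,H_1,T_1,H_2,T_2,L)$. Fix a class $Z$ and put
$$\alpha=\max\{|I|-1,0\},\qquad \beta=\max\{|J|-1,0\}.$$

Within $Z$, the strategy $x$ ranges over a set of dimension at most $|R|-1-(|I|-L)$. Once $x$ is given, the ties in $T_2$ determine all ratios among the $y_j$ with $j\in J$. So
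$$\dim Z\le\big(|R|-1-|I|+L\big)+\big(|S|-1-\beta\big).$$

Now fix $(x,y)\in Z$. If $x$ is a best response, then $(Ay)_R=\lambda\mathbf 1+(dy)_R$ for some $\lambda$ and some worst case $d$. For any two worst cases $d,d'$, the vector $((d-d')y)_R$ is supported on $I$ and orthogonal to $x$. Hence $(Ay)_R$ lies in a fixed affine space of dimension at most $\alpha+1$.

The map $A\mapsto(Ay)_R$ is onto, so this confines $A$ to codimension at least $|R|-1-\alpha$. Likewise $B$ is confined to codimension at least $|S|-1-\beta$. By (F1), the tuples $(A,B,x,y)$ with $(x,y)\in Z$ an equilibrium form a set of dimension at most $2a_1a_2+e$, where
$$e=\alpha-|I|+L=\max\{L-1,0\}.$$
By (F2), $\dim(E\cap Z)\le e$ for almost every mean.

It remains to bound $e$. If $L\ge1$, choose cells $(i_p,j_p)\in T_1$ with $x_{i_1}>\dots>x_{i_L}$. Their columns are distinct, because $y_{j_p}=\tau_1/x_{i_p}$. For $p<q$ we have $x_{i_p}y_{j_q}>\tau_1$, so $(i_p,j_q)\in H_1$. By (3),
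$$e(e+1)/2\le|H_1|<\Gamma_1/r_1^- .$$
Thus $\dim E\le\delta(\Gamma_1/r_1^-)$ almost everywhere. Exchanging the players gives the other bound. ∎

### Proof of Theorem 4.2(b)

Since $E\neq\emptyset$, we may assume $k\ge1$. All implied constants depend only on $\Gamma_i$ and $r_i^\pm$, and $n$ is large. Put
$$\Lambda=\log\log n,\qquad K=\lfloor \Lambda^{-3/2}\log n\rfloor .$$
Let $t$ be the number that a standard normal variable exceeds with probability $K/n$. Then $t^2\sim2\log n$ and $t=O(K)$. The usual Gaussian tail bounds and the choice of $K$ give
$$\frac{tK}{n}\le e^{-t^2/2}\le\frac{6tK}{n},\qquad \sqrt{K\log n}=O(K\Lambda^{3/4}),\qquad(\log n)^{K}=n^{o(1)}. \tag{4}$$

**Step 1: a pattern of ties.** Fix an integer $J$ with $Jr_i^-\ge\Gamma_i$ for both players, and let $b=k+J$. Give the index $p\in[b]$ the *level* $\min\{p,k+1\}$. Let $H$ consist of the cells of $[b]^2$ whose levels sum to at most $k+1$, and $T$ of those whose levels sum to $k+2$. Then $|H|=k(k+1)/2$ and $|T|\ge2J$. Also, $T$ meets every row and column of $[b]^2$.

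For $w_1>\dots>w_k>1$, let $w=(w_1,\dots,w_k,1,\dots,1)\in\mathbb R^b$. Define $w'$ of the same form by
$$w'_p=w_1/w_{k+2-p}\qquad(p\le k+1).$$
The map $w\mapsto w'$ is a smooth involution. It fixes the point $w^\circ$ with $w^\circ_p=2^{k+1-p}$ for $p\le k+1$. The product $w_iw'_j$ exceeds $w_1$ on $H$, equals $w_1$ on $T$, and is smaller elsewhere.

Say that a positive vector $v\in\mathbb R^K$ has *shape $w$* if its first $b$ coordinates are $v_bw$ and the others lie in $(v_b/2,v_b)$. Every coordinate of a unit vector of shape $w^\circ$ is at least $\sqrt{\nu/K}$, where $\nu=4^{-k-1}$.

Let $R,S\subset[n]$ have size $K$, and identify each with $[K]$ in increasing order. Suppose that $x$ has support $R$ and shape $w$, and that $y$ has support $S$ and shape $w'$. Then $H_i=H$ and $T_i=T$ for both players, because $|H|r_i^+<\Gamma_i\le|T|r_i^-$.

Define a worst case $d^\circ$ for player 1 by filling the caps on $H$ and spreading the remaining budget evenly over $T$. Its entries on $T$ lie in $[c_0,r_1^--c_0]$, where
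$$c_0=\min_i\min\{(\Gamma_i-|H|r_i^+)/|T|,\ r_i^-/2\}>0.$$

**Step 2: a certificate for a family of equilibria.** Let $U_w$ be the $K\times(K-b+1)$ matrix whose first column is $(w/|w|,0)$ and whose other columns are the last $K-b$ coordinate vectors. Its columns are orthonormal. Let $A_0$ be the $R\times S$ submatrix of $A$, and put
$$G=U_w^\top(A_0-d^\circ)U_{w'},\qquad e=U_w^\top\mathbf 1 .$$
When $G$ is invertible, define $\lambda>0$ and a unit vector $\eta$ by $G\eta=\lambda e$. Then set
$$\hat y=U_{w'}\eta,\qquad g=(A_0-d^\circ)\hat y-\lambda\mathbf 1 .$$
Since $U_w^\top g=0$, the vector $g$ is supported on $[b]$ and orthogonal to $w$. Extend $\hat y$ by zero outside $S$.

Let $\mathcal A(R,S)$ be the event that the following hold at $w=w^\circ$:

- **(A1)** $G$ is invertible and $\hat y$ has shape $w'$.
- **(A2)** $t<\lambda<t+1/K$.
- **(A3)** $|g|<c_0\hat y_b$.
- **(A4)** $(A\hat y)_i<t$ for all $i\notin R$.
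- **(A5)** All entries of $A_0$ have absolute value at most $\log n$.

On this event, continuity shows that the conditions hold for all $w$ near $w^\circ$. For such $w$, choose a cell $(i,j(i))\in T$ in each row $i\le b$, and add to $d^\circ$ in that cell the amount
$$\frac{g_i}{\hat y_{j(i)}}=\frac{g_iw_i}{\hat y_bw_1}.$$
These amounts sum to zero, and by (A3) each has absolute value below $c_0$. So the resulting matrix $d$ is a worst case at every profile with the supports and shapes of Step 1. By construction and (A4),
$$((A-d)\hat y)_i=\lambda\quad(i\in R),\qquad((A-d)\hat y)_i<\lambda\quad(i\notin R). \tag{5}$$

Define $\mathcal B(R,S)$ in the same way from $B^\top$, exchanging the players, $R$ with $S$, and $w$ with $w'$. It supplies a vector $\hat x$ of shape $w$ on $R$.

If both events occur, normalize $\hat x,\hat y$ to mixed strategies $x(w),y(w)$. By (5), its analogue for player 2, and Proposition 3.2, they form an equilibrium for every $w$ near $w^\circ$. Both maps are smooth, and $w$ is recovered smoothly from the coordinate ratios of either strategy. Hence both are immersions and $\dim E\ge k$.

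Let $X$ count the pairs $(R,S)$ for which both events occur. We show that $\mathbb P(X>0)\to1$.

**Step 3: the first moment.** Take $w=w^\circ$ and write $U=U_{w^\circ}$. The matrix $G$ is the standard Gaussian matrix $G_0=U^\top A_0U$ with a deterministic number $\kappa\in[0,\Gamma_1]$ subtracted from its $(1,1)$ entry.

First consider (A1) and (A2) with $G_0$ in place of $G$. By right orthogonal invariance, $\eta$ is uniform on the sphere and independent of $\lambda$. By left invariance, $\lambda|e|$ is distributed as the distance from the first row of $G_0$ to the span of the other rows. This distance is the absolute value of a standard normal variable.

A standard Gaussian vector has a direction satisfying (A1) whenever its first coordinate lies in $(|w^\circ|,1.1|w^\circ|)$ and all others lie in $(0.6,0.9)$. This has probability $e^{-O(K)}$. Since $1\le|e|^2\le K$, conditions (A1) and (A2) hold for $G_0$ with probability at least
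$$p_0=\exp\big(-|e|^2t^2/2-O(K)\big).$$

To restore the shift, put $h=\sqrt{2\log(2/p_0)}=O(\sqrt{K\log n})$. The event $(G_0)_{11}>h$ has probability at most $p_0/2$. At matrices whose $(1,1)$ entry is at most $h$, the density of $G$ relative to $G_0$ is at least $e^{-\kappa h-\kappa^2/2}$. By (4),
$$\mathbb P(\text{A1, A2})\ge\exp\big(-|e|^2t^2/2-O(K\Lambda^{3/4})\big).$$

Next let $\Pi=I-UU^\top$ and $v=\Pi\mathbf 1$. The projection $\Pi$ has rank $b-1$, and $|e|^2+|v|^2=K$ with $|v|=O(1)$. The matrix $\Pi A_0$ is independent of $G$. Given $G$, the vector
$$g=\Pi A_0\hat y-\Pi d^\circ\hat y-\lambda v$$
is therefore Gaussian with identity covariance on the range of $\Pi$. Under (A2), its mean has norm at most $t|v|+O(1)$. Under (A1), condition (A3) holds on the open ball of radius $c_0\sqrt{\nu/K}$. So (A3) has conditional probability at least $\exp(-|v|^2t^2/2-O(K))$.

Given $A_0$, condition (A4) has probability $(1-K/n)^{n-K}\ge e^{-2K}$. Multiplying the three bounds gives
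$$\mathbb P(\text{A1–A4})\ge\exp\big(-Kt^2/2-O(K\Lambda^{3/4})\big).$$
The right side is $\exp(-o(\log^2n))$, whereas (A5) fails with probability at most $2K^2e^{-(\log n)^2/2}$. So the same bound holds for $\mathcal A(R,S)$, and likewise for $\mathcal B(R,S)$.

These two events are independent. Using (4) and $\binom nK\ge(n/K)^K$, we obtain
$$\mathbb EX\ge t^{2K}e^{-O(K\Lambda^{3/4})}\ge e^{(1-o(1))K\Lambda}\longrightarrow\infty .$$

**Step 4: the second moment.** Take two pairs $(R,S)$ and $(R',S')$, with $|R\cap R'|=l$ and $|S\cap S'|=l'$. The event $\mathcal A(R,S)$ depends only on the columns $S$ of $A$, and $\mathcal B(R,S)$ only on the rows $R$ of $B$. So the events for the two pairs are independent when $l=l'=0$.

In general, consider the unit vectors supported on $S$ whose coordinates on $S$ are all at least $\sqrt{\nu/K}$. Choose within this set a $(\log n)^{-3}$-net $\mathcal N_S$, of size at most $(3\log^3n)^K=n^{o(1)}$.

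On $\mathcal A(R,S)$, equation (5) and $d\ge0$ give $(A\hat y)_i>t$ for all $i\in R$. By (A5), some $f\in\mathcal N_S$ then satisfies
$$(Af)_i>t':=t-1/t\qquad\text{for all }i\in R. \tag{6}$$

Fix $f\in\mathcal N_S$ and $f'\in\mathcal N_{S'}$. Their inner product $\varrho$ satisfies
$$0\le\varrho\le|f_{S\cap S'}|\le1-\frac{\nu(K-l')}{2K}.$$
Put $\theta=e^{-t'^2/2}$, so that $\theta=O(tK/n)$. A row in exactly one of $R,R'$ satisfies its inequality in (6) with probability at most $\theta$. For a row in both, adding the two inequalities bounds the probability by
$$e^{-t'^2/(1+\varrho)}=\theta^{2/(1+\varrho)}\le\theta^{\,1+\nu(K-l')/(4K)}.$$
The rows are independent. A union bound over the nets, together with (4), gives
$$\mathbb P\big(\mathcal A(R,S)\cap\mathcal A(R',S')\big)\le n^{-(2K-l)-\nu l(K-l')/(4K)+o(1)},$$
uniformly in $l,l'$. The same bound holds for $\mathcal B$ with $l$ and $l'$ exchanged.

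There are at most $n^{2K-l}n^{2K-l'}$ choices of the four sets. Their total contribution to $\mathbb EX^2$ is therefore at most
$$n^{-\nu[l(K-l')+l'(K-l)]/(4K)+o(1)}.$$
Unless $(l,l')$ is $(0,0)$ or $(K,K)$, the bracket is at least $K$. This is immediate for $l\in\{0,K\}$, and for other $l$ the bracket is at least $(K-l')+l'$. Hence
$$\operatorname{Var}X\le\mathbb EX+(K+1)^2n^{-\nu/4+o(1)}=\mathbb EX+o(1).$$
Chebyshev's inequality gives $\mathbb P(X>0)\to1$.

**Step 5: the payoffs.** Suppose that $X>0$, and take the family from Step 2. Along it $u_1=\lambda/\langle\mathbf 1,\hat y\rangle$ is smooth in $w$, and so is $u_2$.

Replacing $(A,B)$ by $(A+\mathbf 1p^\top,\ B+q\mathbf 1^\top)$ leaves $E$ unchanged and adds $(\langle p,y(w)\rangle,\langle q,x(w)\rangle)$ to the payoffs. Since $x(\cdot)$ and $y(\cdot)$ are immersions, the $2\times k$ Jacobian of the new payoffs at $w^\circ$ is a surjective affine function of $(p,q)$. For almost every $(p,q)$ it has rank $\min\{k,2\}$.

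Thus the Borel set $\{X>0,\ \dim u(E)<\min\{k,2\}\}$ meets every coset of the subspace $\{(\mathbf 1p^\top,q\mathbf 1^\top)\}$ in a null set. By Fubini's theorem it has probability zero. ∎

### Proof of Theorem 5.1

**(a)** Fix $x^{-1}$. By (1), $u_1=\langle g,x^1\rangle-\psi(x^1)$, where $g\in\mathbb R^{a_1}$ is a surjective linear function of $m$ and $\psi$ does not depend on $m$.

If $x^1$ and $\bar x^1$ are optimal for $g$ and $\bar g$, then $\langle g-\bar g,x^1-\bar x^1\rangle\ge0$. So Minty's map $(g,x^1)\mapsto g+x^1$ is injective on the best response graph, which therefore has dimension at most $a_1$. Hence the pairs $(m,x^1)$ with $x^1$ optimal form a set of dimension at most $N|\mathcal C|$, the number of entries of $m$. Letting $x^{-1}$ vary adds at most $\Delta$, by (F1). Now apply (F2).

**(b)** Choose surjections $f_i:[a_1]\to[a_i]$, with $f_1$ the identity, and let
$$T=\{(f_1(j),\dots,f_N(j)):j\in[a_1]\}.$$
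For $x^{-1}\in Y$, define $x^1_j\propto1/\prod_{i\ge2}x^i_{f_i(j)}$. All cells of $T$ then have the same probability $\tau$. By compactness, $\tau\ge\tau_0>0$.

Choose $s$, and then the intervals, so that for every $i$
$$\Gamma_i>|\mathcal C|+\frac{2(\|m\|_\infty+1)}{\tau_0},\qquad r^i_c>\Gamma_i\ \ (c\in T),\qquad r^i_c<1\ \ (c\notin T).$$
These are open conditions on the data. We show that they make $x$ a strict equilibrium.

Fix $i$. Outside $T$, put $d_c=r^i_c$ if $z_c>\tau$ and $d_c=0$ otherwise. Let $g_j$ be the payoff of action $j$ after these deductions, so $|g_j|\le\|m\|_\infty+1$. Let $\Gamma'\ge\Gamma_i-|\mathcal C|$ be the remaining budget. Spread the amount
$$\mu_j=x^i_j\Big(\Gamma'+\frac{g_j-\langle g,x^i\rangle}{\tau}\Big)>0$$
evenly over the cells of $T$ in which player $i$ plays $j$.

These amounts sum to $\Gamma'$, so $d$ is a worst case. Under $m^i-d$, action $j$ earns $g_j-\mu_j\tau/x^i_j=\langle g,x^i\rangle-\Gamma'\tau$. This does not depend on $j$, so $x^i$ is a best response.

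Any best response $\bar x^i$ earns this same amount under $m^i-d$. So $d$ is also a worst case at $(\bar x^i,x^{-i})$. Since $0<d_c<r^i_c$ on $T$, all cells of $T$ must still have equal probability. Thus $\bar x^i_j/x^i_j$ is constant, and $\bar x^i=x^i$. ∎

### Proof of Theorem 5.2

We use ties to compute reciprocals, and mean payoffs to compute linear combinations. Addition and inversion play a similar role in Abrahamsen, Adamaszek and Miltzow (2018). To hold many variables in one mixed strategy, we use the generalized matching pennies device of Daskalakis, Goldberg and Papadimitriou (2009).

The parameters are chosen in this order: a large $C_1$, the accuracy in Step 2, a large $C_2$, and finally a large $M$ and a small neighbourhood of the data. Each choice is made for all $l$ at once.

**Step 1: target functions.** Choose $\kappa>0$ so small that the distinct numbers $\theta_l=\kappa(1-\varepsilon^l)/\varepsilon^l$ lie in $(0,1/4)$. Choose disjoint closed intervals $I^l\subset(5/4,3/2)$ centred at $3/2-\theta_l$.

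For large $q$, let $O\subset\mathbb R^{q-1}$ be a product of pairwise disjoint closed subintervals of $(1,5/4)$, with centre $t^\circ$. Embed $\Sigma_l$ in $\mathbb R^{q-1}$, take a smooth regular neighbourhood, and shrink and translate it. This gives a compact domain
$$\Omega_l=\{g_l\le0\}\subset\operatorname{int}O$$
that is homotopy equivalent to $\Sigma_l$ and has $t^\circ$ in its interior. Here $g_l$ is smooth and has $0$ as a regular value.

Write $t=(t_1,t')\in[0,4]^q$, with $t'=(t_2,\dots,t_q)$. Choose a $C^2$ function $f$ that equals $\max\{g_l(t'),0\}^3$ whenever $t_1\in I^l$. Put
$$\Phi_1(t)=C_1(t_1-3/2),\qquad\Phi_k(t)=C_1f(t)(t_k-t_k^\circ)\quad(2\le k\le q).$$

**Step 2: approximation by reciprocals.** We claim that each $\Phi_k$ can be approximated in $C^1([0,4]^q)$ by a sum $\sum_{v\in\mathcal V}\kappa_{kv}/L_v(t)$. Here $\mathcal V$ is a finite set disjoint from $[q]$, and the $L_v$ are affine functions with pairwise disjoint ranges inside $(3/2,2)$.

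Polynomials are dense and are spanned by powers $\langle a,t\rangle^j$. For each power needed, take $j+1$ previously unused numbers $e_0,\dots,e_j\in(3/2,2)$. The Vandermonde determinant gives coefficients $b_i$ such that $\sum_ib_ie_i^{-p-1}$ is $0$ for $0\le p<j$ and $(-1)^j$ for $p=j$. Expanding in geometric series,
$$\zeta^{-j}\sum_i\frac{b_i}{e_i+\zeta\langle a,t\rangle}\longrightarrow\langle a,t\rangle^j\quad\text{in }C^1\text{ as }\zeta\to0 .$$
For small $\zeta$ the denominators have disjoint ranges. This proves the claim.

**Step 3: the game.** Let $\mathcal K=[q]\cup\mathcal V$. Each player has a block $\{0\}$ of one action and, for every $k\in\mathcal K$, a block $\{k,\bar k\}$ of two actions. Put $\beta_0=1$ and $\beta_k=4$. Rescale mixed strategies to have total mass $\sum_j\beta_j$, which does not affect best responses. Let $X_j,Y_j$ be the block masses and let $t=(x_1,\dots,x_q)$. Make $L_v$ linear in $x$ by multiplying its constant term by $x_0$.

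Every action in block $j$ has mean payoff $MY_j/\beta_j$ for player 1 and $-MX_j/\beta_j$ for player 2. Action $k$ additionally pays $F_k(y)+y_k$ to player 1 and $F'_k(x)+x_k$ to player 2, where
$$\begin{aligned}
F_k&=-\textstyle\sum_v\kappa_{kv}y_v,& F'_k&=x_0/8&&(k\in[q]),\\
F_v&=y_0/8,& F'_v&=C_2(x_v-L_v)&&(v\in\mathcal V).
\end{aligned}$$

By (2), we can choose the intervals and $s$ so that the following hold at each risk level $\varepsilon^l$.

- Each cell $(k,k)$, $k\in\mathcal K$, has cap 2 for both players. Take $\rho^-=2$ and $\rho^+$ large.
- Cell $(1,0)$ has cap $C_1\theta_l$ for player 1. Take $\rho^+=C_1\kappa$ and $\rho^-$ large.
- Each budget exceeds the sum of the caps just listed, and the cap of $(0,0)$ exceeds the budget.
- All other intervals have length zero.

We consider interval games whose data are within $\omega$ of these, with all $\rho^\pm>0$. For each $M$ and $\omega>0$ they form a nonempty open set. Fix $l$.

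For small $\omega$, both thresholds equal $x_0y_0$ whenever this product is positive. In a worst case, cell $(0,0)$ absorbs the remaining budget, so the other tied entries can be chosen independently. Write the entries in cell $(k,k)$ as $r^1_{kk}(1+\sigma_k)/2$ and $r^2_{kk}(1+\sigma'_k)/2$. Then $\sigma_k,\sigma'_k\in[-1,1]$, and both equal the sign of $x_ky_k-x_0y_0$ when this is nonzero.

**Step 4: limits of equilibria.** Take a limit of equilibria, together with worst cases from Proposition 3.2, as $M\to\infty$ and $\omega\to0$. Dividing payoffs by $M$ shows that the limiting block masses are optimal in the zero-sum game $\sum_jX_jY_j/\beta_j$. Its only optimal strategies are $X=Y=\beta$. So $x_0=y_0=1$ and $x_k,y_k\in[0,4]$.

In the limit, the advantages of action $k$ over $\bar k$ for the two players are
$$F_k-\sigma_ky_k-1_{\{k=1\}}d_{10}\qquad\text{and}\qquad F'_k-\sigma'_kx_k. \tag{7}$$
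Here $d_{10}\in[0,C_1\theta_l]$, and $d_{10}=C_1\theta_l$ if $t_1>1$. A positive advantage forces the corresponding variable to be 4, and a negative one forces it to be 0.

For $v\in\mathcal V$, player 1's advantage is $1/8-\sigma_vy_v$. It is positive if $x_vy_v<1$. It is negative if $x_vy_v>1$, since then $y_v>1/4$. Hence $x_v=\min\{4,1/y_v\}$. In the same way, $y_k=\min\{4,1/t_k\}$ for $k\in[q]$.

For large $C_2$, player 2's advantage for $v$ is positive if $y_v\le1/4$ and negative if $y_v=4$. Both cases are impossible, so this advantage vanishes. Therefore
$$x_vy_v=1,\qquad y_v=\frac{1-\sigma'_v/C_2}{L_v(t)}. \tag{8}$$

By Step 2 and (8), we may assume $|F_k+\Phi_k(t)|\le1$ for $k\in[q]$. Player 1's advantage for action 1 is then positive if $t_1\le1$. For $t_1>1$ it is within 5 of $-C_1(t_1-3/2+\theta_l)$. For large $C_1$ this forces $t_1\in\operatorname{int}I^l$.

For $2\le k\le q$, his advantage is within 5 of $-\Phi_k(t)$. It is positive at $t_k=0$ and negative at $t_k=4$, so it must vanish. Thus $|\Phi_k(t)|\le5$ for all $k\ge2$. For large $C_1$ this forces $t'\in\operatorname{int}O$.

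Every limit therefore has all diagonal cells $(k,k)$ tied with $(0,0)$, and all advantages (7) equal to zero. These equations determine all variables from the parameters
$$(t,\sigma'_{\mathcal V})\in\mathcal P:=I^l\times O\times[-1,1]^{\mathcal V}.$$
In particular, $\sigma_k=-S_k(t,\sigma'_{\mathcal V})$ for $k\in[q]$. By Step 2 and (8), we can make $S_k$ as close as we wish in $C^1(\mathcal P)$ to
$$S_1^\circ=C_1t_1(t_1-3/2+\theta_l),\qquad S_k^\circ=C_1f(t)\,t_k(t_k-t_k^\circ)\quad(k\ge2).$$

**Step 5: equilibria of the nearby games.** Over all of $\mathcal P$, the solution just described has three properties.

1. The $x_k$, $k\in\mathcal K$, are distinct numbers in $(1,2)$, and $y_k=1/x_k$. Also $x_{\bar k},y_{\bar k}>2$. So both strategies are completely mixed.
2. Consequently, only $(0,0)$ and the cells $(k,k)$ lie at the threshold.
3. For $v\in\mathcal V$ and $k\in[q]$, the numbers $\sigma_v=1/(8y_v)$ and $\sigma'_k=1/(8x_k)$ lie in $(0,1/4)$.

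For large $M$ and small $\omega$, Step 4 and compactness place every equilibrium, with its worst cases, close to this family, with parameters in $\mathcal P$. So it is completely mixed, and every other cell stays on the same side of the threshold as in the limit. By property 3, one of $\sigma_k,\sigma'_k$ lies in $(-1,1)$ for every $k\in\mathcal K$. Hence $x_ky_k=x_0y_0$ holds exactly.

The equilibria are therefore the nearby solutions of a smooth system, subject to $|\sigma_k|\le1$ for $k\in[q]$ and $|\sigma'_v|\le1$ for $v\in\mathcal V$. The system consists of the total masses, indifference between blocks divided by $M$, indifference within blocks, and the diagonal ties. Conversely, each such solution is an equilibrium by Proposition 3.2.

The system depends smoothly on $1/M$ and on the perturbations of the means, caps and budgets. When these vanish, its Jacobian in the variables other than $(t,\sigma'_{\mathcal V})$ is block triangular and invertible. Indeed, the system determines in turn the block masses, the $x_v$, the $y_k$, and the remaining $\sigma_k,\sigma'_k$. In the last three stages the diagonal coefficients are $C_2-\sigma'_v$, then $x_k$, then $-y_k$ or $-x_k$.

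By the implicit function theorem and compactness, the nearby solutions form a graph over $\mathcal P$ that is $C^1$-close to the limiting one. Indifference within blocks determines $\sigma,\sigma'$ continuously from $(x,y)$. So $E$ is homeomorphic to
$$\{(t,\sigma'_{\mathcal V})\in\mathcal P:\ |S_k|\le1\text{ for all }k\in[q]\}, \tag{9}$$
for functions $S_k$ that are still arbitrarily $C^1$-close to $S_k^\circ$.

**Step 6: the homotopy type.** The function $S_1^\circ$ has positive derivative on $I^l$. For large $C_1$ it runs from below $-2$ to above $2$. So in (9) we may use $S_1\in[-1,1]$ as a coordinate in place of $t_1$. The set becomes
$$\{(t',\pi)\in O\times\mathcal Q:\ \max_{k\ge2}|S_k(t',\pi)|\le1\},$$
where $\mathcal Q$ is a cube and $S_k$ is $C^1$-close to $S_k^\circ(t')$. It contains $\Omega_l\times\mathcal Q$, since $S_k^\circ$ vanishes on $\Omega_l$.

Outside $\Omega_l$, the quantity $\max_{k\ge2}t_k|t_k-t_k^\circ|$ is bounded below on $O$ by a positive constant. So at points outside $\Omega_l$ with $\max_{k\ge2}|S_k^\circ|\le2$, we have $C_1g_l^3=O(1)$ as $C_1\to\infty$. These points lie in a thin collar of $\partial\Omega_l$, on which the vector field $\xi=\nabla g_l/|\nabla g_l|^2$ is defined. If also $|S_k^\circ|\ge1/2$, then for large $C_1$
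$$\partial_\xi|S_k^\circ|=\frac{3|S_k^\circ|}{g_l}+O(C_1g_l^3)\ge1 .$$

Hence, wherever $\max_{k\ge2}|S_k|=1$, every function attaining the maximum is strictly increasing along $\xi$. So each flow line leaving $\partial\Omega_l$ meets the set in an initial segment. Flowing backwards gives a deformation retraction onto $\Omega_l\times\mathcal Q$. Thus $E$ is homotopy equivalent to $\Omega_l$, and hence to $\Sigma_l$. ∎
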